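# Multi-Calibeating Without Knowing the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-calibeating, a learner post-processes $N$ external forecasters online so that its loss does not exceed the refinement score of any of them. With $K$ outcomes, $m$ values per forecaster and a known bounded proper loss, $O((mK+\log N)/\varepsilon^2)$ rounds suffice for average error $\varepsilon$. We determine how many rounds are needed to meet this goal for all bounded proper losses at once. For all $K,N,m$ and all $\varepsilon$ below an absolute constant, the answer is polynomially equivalent to
$$\frac{Km\log 2N}{\varepsilon}\cdot\min\left\{m^N,\ \binom{K+Nm}{K},\ \binom{K+\lceil\varepsilon^{-2}\ln m\rceil}{K}\right\}.$$
With many outcomes and forecasters this is $K^{\Theta(\varepsilon^{-2}\log m)}$, more than full calibration requires, even for two-valued forecasters. The upper bound comes from a new algorithm that merges the forecasters into a single one with few values. The lower bound also shows that calibeating the joint of all forecasters, with its $m^N$ bins, is optimal up to a factor polynomial in $N$ once $K=\Omega(N\log m)$. An analogous statement holds for Lipschitz losses.

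## 1 Introduction

The refinement score of a forecaster is the loss it would have suffered had its forecasts been recalibrated in hindsight. Foster and Hart (2023) showed that a learner can match this score online, which they called *calibeating*. They also showed how to match several forecasters at the same time, which is *multi-calibeating*.

A published forecast is used by many decision makers. Each of them induces a proper loss, and the learner usually knows none of these losses. One therefore wants *loss-oblivious* guarantees, which hold for all bounded proper losses with a single sequence of predictions (Kleinberg et al., 2023; Foster and Hart, 2026; Fichtl et al., 2026).

Suppose that there are $K$ outcomes and that each of $N$ forecasters uses at most $m$ values. Chen, Huang, Jordan and Luo (2026) proved that the optimal calibeating rate for bounded proper losses is $\Theta(\sqrt{mKT})$, and their algorithm is loss-oblivious. They also proved that multi-calibeating costs only an additional $\Theta(\sqrt{T\log N})$. They point out that this second algorithm needs to know the loss.

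Two general loss-oblivious methods are available. One calibeats the joint forecast, which has $m^N$ values (Foster and Hart, 2026). The other discretizes the simplex into $\varepsilon^{-O(K)}$ cells (Hu et al., 2026a). This leaves an exponential gap in a basic question: how long does it take to combine several forecasters into one that serves every decision maker as well as each of them does?

### 1.1 Our Results

We close this gap, up to a polynomial, in all four parameters. Table 1 summarizes the bounds.

**Loss-oblivious multi-calibeating $=$ merging $+$ calibeating (Section 3).** We give an online algorithm that merges the $N$ forecasters into one forecaster with few values. The merged forecaster is almost as informative as each of them under every loss (Theorem 3.2). Calibeating it takes a number of rounds that is optimal up to a polynomial (Theorem 3.1).

With many outcomes and forecasters, the optimal number of rounds is $K^{\Theta(\varepsilon^{-2}\log m)}$ (Corollary 3.4), and we obtain the minimax rate up to an absolute constant (Corollary 3.5). In comparison, $K^{O(1/\varepsilon)}$ rounds suffice for calibration (Fishelson and Mohri, 2026). Another consequence is that combining $\log K$ forecasters that each announce a label takes $K^{\Theta(\log K)}$ rounds at any small constant accuracy.

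**Beating each forecaster $=$ beating their joint (Section 4).** The benchmark refers to one forecaster at a time. Nevertheless, a loss-oblivious learner can be forced to learn the outcome distribution conditional on all $N$ forecasts. For $K=\Omega(N\log m)$, the rate $\sqrt{m^NKT}$ of joint binning is therefore optimal up to a factor $O(N^{5/2})$ (Theorem 4.1). The factor $m^N$ persists for Lipschitz losses (Theorem 4.2). Already with four outcomes and two forecasters, the rate is $m\sqrt T$ instead of $\sqrt{mT}$ (Theorem 4.3).

**Adding calibration (Section 5).** Merging can be combined with any calibration algorithm. This gives calibration and multi-calibeating together, for all bounded proper losses, in a number of rounds polynomial in what the two goals need separately (Theorem 5.1).

**Table 1.** Loss-oblivious multi-calibeating. The first two rows give numbers of rounds and the others give rates. The quantities $U$ and $W$ are defined in (1). The first row requires $\varepsilon\le\varepsilon_0$, and the other conditions appear in the cited statements.

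| Setting | Prior work | This paper |
|---|---|---|
| All $K,N,m$ | $\Omega(\frac{mK+\log N}{\varepsilon^2})$; $O(\frac{m^NK}{\varepsilon^2})$; $\varepsilon^{-O(K)}U^{O(1)}$ | $(UW)^{\Theta(1)}$ (Thm. 3.1) |
| Large $K$ and $N$ | as above | $K^{\Theta(\varepsilon^{-2}\log m)}$ (Cor. 3.4) |
| $K=\Omega(N\log m)$, $T\ge m^NK$ | $O(\sqrt{m^NKT})$ | $\Omega(N^{-5/2}\sqrt{m^NKT})$ (Thm. 4.1) |
| Lipschitz losses | $O(m^N\log(1+T/m^N))$ | tight up to $O(N^5\log m)$ (Thm. 4.2) |
| $K=4$, $N=2$ | $\Omega(\sqrt{mT})$; $O(m\sqrt T)$ | $\Theta(m\sqrt T)$ (Thm. 4.3) |

### 1.2 Related Work

**Calibeating.** Foster and Hart (2023) and Lee et al. (2022) study multi-calibeating for the Brier loss, and Chen et al. (2026) for any fixed proper loss. Foster and Hart (2026) show that Brier calibeating does not transfer to other losses. They give procedures that work for all bounded or all Lipschitz proper losses, and handle several forecasters by joint binning. Fichtl et al. (2026) calibeat for several classes of losses simultaneously. Hu et al. (2026b) improve the rates for simultaneous calibration and calibeating.

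**Omniprediction.** Our problem is omniprediction (Gopalan et al., 2022) against the functions of a single forecast. For $K=2$, the algorithm of Okoroafor et al. (2025), applied to discretized such functions, achieves the known-loss rate up to logarithms. Hu et al. (2026a) treat general $K$ with about $\varepsilon^{-(K+1)}$ rounds. Hu and Vadhan (2025) prove an exponential barrier for calibrated multiaccuracy, which is a sufficient condition for omniprediction.

The closest lower bounds are those of Liu et al. (2026) for binary outcomes and of the preprint [SC26] for multiclass outcomes. Both use two hypotheses and complementary losses, and [SC26] makes the learner recover hidden signs. Our lower bounds share this outline, Theorem 4.3 most closely. However, two hypotheses are hard only if they take many values, since joint binning handles them in $O(m^2K/\varepsilon^2)$ rounds. Our main construction obtains hardness from the number of forecasters, each of which may take just two values.

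**Techniques.** Merging produces an approximate common upper bound in the order of Blackwell (1953), which in general has no least upper bounds (Bertschinger and Rauh, 2014). Running Hedge over constraints is standard in approachability (Abernethy et al., 2011; Lee et al., 2022). We bound the number of merged values using vertex counts for Minkowski sums (Gritzmann and Sturmfels, 1993) and Maurey's sampling method (see Carl, 1985). The lower bound uses Assouad's method and a form of random access code (Ambainis et al., 2002), built from sign vectors whose convex hull contains a large cube (cf. Giannopoulos and Hartzoulaki, 2002).

## 2 Model

There are $K\ge2$ outcomes and $N\ge1$ forecasters, each using at most $m\ge2$ distinct values. Only the partition of rounds induced by a forecaster matters, so we label its values by $[m]$. In round $t\in[T]$, the learner observes the *profile* $x_t=(x_t(1),\dots,x_t(N))\in[m]^N$, predicts $p_t\in\Delta_K$, and observes $y_t\in[K]$. The learner may randomize and knows $K,N,m,T$. As in Chen et al. (2026), the adversary is oblivious.

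A loss $\ell:\Delta_K\times[K]\to\mathbb R$ is *proper* if $p\mapsto\mathbb E_{y\sim r}\ell(p,y)$ is minimized at $p=r$ for every $r$. Let $\mathcal L$ be the set of measurable proper losses with values in $[0,1]$.

**Definition 2.1.** The *cumulative loss* of the learner and the *refinement score* of a sequence $z=z_{1:T}$ are
$$L^\ell=\sum_{t=1}^T\ell(p_t,y_t),\qquad R^\ell(z)=\sum_{j}\min_{p\in\Delta_K}\sum_{t:z_t=j}\ell(p,y_t).$$
The rounds with $z_t=j$ form a *bin*. Each minimum is attained at the bin's empirical distribution. We write $R^\ell_n$ for the refinement score of forecaster $n$.

**Definition 2.2.** A learner has *loss-oblivious multi-calibeating rate* $\alpha$ if, for all sequences of profiles and outcomes,
$$\mathbb E\,L^\ell\le R^\ell_n+\alpha\qquad\text{for all }\ell\in\mathcal L,\ n\in[N].$$
Let $\alpha^*(T)$ be the infimum of the achievable rates, and let $T^*(\varepsilon)$ be the least $T$ with $\alpha^*(T)\le\varepsilon T$.

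We use the following result for one forecaster. It builds on Luo et al. (2024).

**Fact 2.3** (Chen et al., 2026, Corollary 3.2 and the remark after it). *There are an absolute constant $C_0$ and an algorithm that, given any forecaster $z$ with at most $Q$ values, guarantees $\mathbb E L^\ell\le R^\ell(z)+C_0\sqrt{QKT}$ for all $\ell\in\mathcal L$.*

Throughout, we put
$$v=\lceil\varepsilon^{-2}\ln m\rceil,\qquad W=\min\left\{m^N,\binom{K+Nm}{K},\binom{K+v}{K}\right\},\qquad U=\frac{Km\log_2(2N)}{\varepsilon}.\tag{1}$$
Asymptotic notation hides absolute constants only. We often use that, for positive integers $a,b$,
$$(1+b/a)^a\le\binom{a+b}{a}=\prod_{i=1}^a(1+b/i)\le\min\{(1+b)^a,\ e^a(1+b/a)^a\}.\tag{2}$$

## 3 Loss-Oblivious Multi-Calibeating $=$ Merging $+$ Calibeating

Our main result is that $T^*(\varepsilon)=(UW)^{\Theta(1)}$.

**Theorem 3.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $K,m\ge2$, $N\ge1$ and $0<\varepsilon\le\varepsilon_0$:*

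*(a) $\alpha^*(T)\le\varepsilon T$ for every $T\ge(UW)^C$;*

*(b) $\alpha^*(T)>\varepsilon T$ for every $T\le(UW)^c$.*

Part (b) follows from the construction in Section 4. Part (a) rests on the following reduction to a single forecaster.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$, $B=\lceil8\varepsilon^{-2}\ln(N2^{mK})\rceil$ and $T\ge B$. Algorithm 1 outputs $\hat x_t$ before observing $y_t$. The sequence $\hat x$ takes at most $Q=2mBW^{12}$ distinct values, and*
$$\mathbb E\sup_{\ell\in\mathcal L,\,n\in[N]}\big(R^\ell(\hat x)-R^\ell_n\big)\le2\varepsilon T.$$

The algorithm replaces each profile by a substitute from a short list. A *test* is a pair $(n,a)$ with $n\in[N]$ and $a:[m]\times[K]\to\{0,1\}$. It represents a user who consults forecaster $n$ and suffers loss $a(j,y)$ when the forecast is $j$ and the outcome is $y$. A distribution $w$ over tests defines a map $\Phi_w:[m]^N\to[0,1]^K$ by
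$$\Phi_w(x)_y=\sum_{(n,a)}w(n,a)\,a(x(n),y).$$
Profiles with nearby images are interchangeable for the $w$-average user. Hedge moves $w$ toward the users whom the substitutions have hurt.

---

**Algorithm 1: Merging**

Split $[T]$ into consecutive nonempty blocks $I_1,\dots,I_B$ of length at most $2T/B$. For each block $b$:

1. Obtain a distribution $w_b$ over tests from Hedge, and put $\Phi=\Phi_{w_b}$. For each vertex of $\operatorname{conv}\Phi([m]^N)$, designate one profile that is mapped to it. Start an empty list.
2. In each round $t\in I_b$:
   - Draw a random designated profile $x'_t$ such that $\mathbb E\,\Phi(x'_t)=\Phi(x_t)$.
   - If some listed $x$ has $\|\Phi(x)-\Phi(x'_t)\|_\infty\le\varepsilon$, output the first such $x$ as $\hat x_t$. Otherwise add $x'_t$ to the list and output $\hat x_t=x'_t$.
3. Update Hedge with the gains $g_b(n,a)=\sum_{t\in I_b}\big[a(\hat x_t(n),y_t)-a(x_t(n),y_t)\big]$.

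---

**Lemma 3.3.** *In every block, the list has at most $2mW^{12}$ entries.*

The proof is in Appendix A.1. It uses the fact that $\Phi(x)$ is an average of $N$ vectors, each depending on one forecast.

*Proof of Theorem 3.2.* The bound on the number of values follows from Lemma 3.3.

Fix $\ell$ and $n$. Let $\rho_j$ be the empirical distribution in bin $j$ of forecaster $n$, chosen arbitrarily if that bin is empty, and put $a(j,y)=\ell(\rho_j,y)$. The prediction $\rho_{\hat x_t(n)}$ is constant on each bin of $\hat x$. Hence
$$R^\ell(\hat x)-R^\ell_n\le\sum_t\big[a(\hat x_t(n),y_t)-a(x_t(n),y_t)\big].$$
The right side is linear in $a\in[0,1]^{m\times K}$, so it is at most the largest total gain of a test.

There are $N2^{mK}$ tests, and the gains lie in $[-2T/B,2T/B]$. The regret bound for Hedge (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, on every realization,
$$\max_{(n,a)}\sum_bg_b(n,a)\le\sum_b\langle w_b,g_b\rangle+T\sqrt{8\ln(N2^{mK})/B}\le\sum_b\langle w_b,g_b\rangle+\varepsilon T.$$
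Finally,
$$\langle w_b,g_b\rangle=\sum_{t\in I_b}\big[\Phi_{w_b}(\hat x_t)-\Phi_{w_b}(x_t)\big]_{y_t}.$$
Replacing $\hat x_t$ by $x'_t$ changes each term by at most $\varepsilon$. The resulting term has mean zero given the earlier blocks. Thus $\mathbb E\sum_b\langle w_b,g_b\rangle\le\varepsilon T$. ∎

*Proof of Theorem 3.1(a).* Run Algorithm 1 with accuracy $\varepsilon/3$ and feed $\hat x$ to the algorithm of Fact 2.3. The sequence $\hat x$ is independent of the latter's randomness, so the rate is at most $2\varepsilon T/3+C_0\sqrt{QKT}$.

The change of accuracy multiplies $v$ by at most $9$. By the product formula in (2), it replaces $W$ by at most $W^9$. Since $B=O(U^2)$, we have $Q=O(U^3W^{108})$. The rate is therefore at most $\varepsilon T$ once $T$ exceeds a constant times $U^5W^{108}$. ∎

For each $n$, the Hedge weights factor over the entries of $a$, so $\Phi$ can be computed with $O(NmK)$ operations. Setting $x'_t=x_t$ makes merging deterministic and polynomial-time, and loses only the middle term in the definition of $W$.

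The next two corollaries are proved in Appendix A.2.

**Corollary 3.4.** *If $\varepsilon\le\varepsilon_0$, $K\ge v^2$ and $\varepsilon^{-2}\ln K\le N\le2^K$, then $T^*(\varepsilon)=K^{\Theta(\varepsilon^{-2}\log m)}$.*

**Corollary 3.5.** *There is an absolute constant $C'$ such that, if $T\ge C'$, $K\ge(\ln T)^2$ and $C'\ln T\le N\le T$, then*
$$\alpha^*(T)=\Theta\left(T\min\left\{1,\sqrt{\frac{\log K\,\log m}{\log T}}\right\}\right).$$

For example, take $m=2$ and $K=N=\lceil(\ln T)^2\rceil$. The rate is $\tilde O(\sqrt T)$ if the loss is known, and $\Theta(T\sqrt{\log\log T/\log T})$ if it is not.

## 4 Beating Each Forecaster $=$ Beating Their Joint

Applying Fact 2.3 to the whole profile gives $\alpha^*(T)\le\min\{T,C_0\sqrt{m^NKT}\}$. With moderately many outcomes, this is nearly optimal at every horizon.

**Theorem 4.1.** *If $K\ge4000N\log_2m$, then $\alpha^*(T)=\Omega\big(N^{-5/2}\min\{T,\sqrt{m^NKT}\}\big)$ for all $T$.*

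Let $\alpha^*_{\rm Lip}$ be the minimax rate when $\mathcal L$ is restricted to losses satisfying $|\ell(p,y)-\ell(p',y)|\le\|p-p'\|_2$.

**Theorem 4.2.** *If $K\ge4000N\log_2m$, then for all $T$,*
$$\Omega\left(\frac{m^N\ln(1+T/m^N)}{N^5\ln m}\right)\le\alpha^*_{\rm Lip}(T)\le3m^N\ln(1+T/m^N).$$

The upper bound here is attained by the running-average procedure of Foster and Hart (2026).

**Theorem 4.3.** *If $K=4$, $N=2$ and $T\ge m^6$, then $\alpha^*(T)=\Theta(m\sqrt T)$.*

### 4.1 Construction

In our main instance, half of the outcomes are noisy encodings of the profile. The other half come from an unknown distribution specific to that profile. One decision maker per forecaster forces the learner to predict the encoding correctly. A further decision maker penalizes predictions outside the convex hull of the true conditional distributions. The only point of this hull with the correct encoding is the true conditional distribution, so the learner has to learn it.

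**Definition 4.4.** A *$(D,M,\gamma)$-encoding on $K_0$ outcomes* consists of distributions $\mu_x\in\Delta_{K_0}$ for $x\in[M]^D$ and vectors $f_{n,j}\in[-1,1]^{K_0}$ for $n\in[D]$, $j\in[M]$. We require that $\langle f_{n,j},\mu_x\rangle$ depends on $x$ only through $x(n)$, equals $0$ if $x(n)=j$, and is at most $-\gamma$ otherwise. Here $0<\gamma\le1$.

Encodings need far fewer outcomes than there are profiles. The following lemma is proved in Appendix B.1.

**Lemma 4.5.** *Let $D,s,k\ge1$ and $M,q\ge2$ be integers with $sk\ge2D$, and let $J=\lceil4\ln M/\ln q\rceil$. There is a $(D,M,\gamma)$-encoding on $100sJ2^k$ outcomes with $\gamma=1/(64q^2\sqrt s)$.*

Fix an encoding and a set $\mathcal X\subseteq[M]^D$ whose distinct elements differ in at least $\theta D$ coordinates, where $0<\theta\le1$. For $x\in\mathcal X$, let $r_x\in\Delta_K$ be any distribution that equals $\mu_x/2$ on the first $K_0$ outcomes. Let $P=\operatorname{conv}\{r_x:x\in\mathcal X\}$. Let $h_{n,j}$ be $2f_{n,j}$ extended by zeros, so that $\langle h_{n,j},r_x\rangle=\langle f_{n,j},\mu_x\rangle$. Write $\operatorname{dist}_1$ for distance in the $\ell_1$ norm.

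**Lemma 4.6.** *Let $p\in\Delta_K$, $x\in\mathcal X$ and $\tau\ge0$. Suppose that $\operatorname{dist}_1(p,P)\le\tau$, and that $\langle h_{n,x(n)},p\rangle<-\tau$ for at most $\theta D/2$ indices $n$. Then $\|p-r_x\|_1\le13\tau/(\gamma\theta)$.*

*Proof.* Choose $\bar p=\sum_{x'}\lambda_{x'}r_{x'}\in P$ within distance $\tau$ of $p$. Call $n$ *good* if $\langle h_{n,x(n)},p\rangle\ge-\tau$. For good $n$,
$$-3\tau\le\langle h_{n,x(n)},\bar p\rangle\le-\gamma\sum_{x':\,x'(n)\ne x(n)}\lambda_{x'}.$$
Every $x'\ne x$ in $\mathcal X$ differs from $x$ in at least $\theta D/2$ good coordinates. Summing over good $n$ gives $(1-\lambda_x)\theta D/2\le3D\tau/\gamma$. Therefore $\|p-r_x\|_1\le\tau+2(1-\lambda_x)\le13\tau/(\gamma\theta)$. ∎

### 4.2 Analysis

**Theorem 4.7.** *Take an encoding and a set $\mathcal X$ as above, and let $d\ge1$ be an integer with $K\ge K_0+2d$. If $N\ge D$ and $m\ge M$, then for all $T$,*
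$$\alpha^*(T)\ge10^{-5}\,\gamma\theta^2\min\{T,\sqrt{|\mathcal X|\,d\,T}\}.$$
*If instead $N\ge DM$, the same bound divided by $M$ holds for every $m\ge2$.*

*Proof.* Consider the first case, and keep the forecasters $n>D$ constant. Put
$$\delta=\tfrac12\min\{1,\sqrt{|\mathcal X|d/T}\},\qquad\tau=\gamma\theta\delta/208.$$
Name $2d$ further outcomes $(i,\pm)$, $i\in[d]$. Draw independent uniform signs $\xi_{x,i}$, and complete $r_x$ by
$$r_x(i,\pm)=\frac{1\pm\delta\xi_{x,i}}{4d}.$$
Given $\xi$, the rounds are i.i.d., with $x_t$ uniform in $\mathcal X$ and $y_t\sim r_{x_t}$. Fix a learner with rate $\alpha$.

*Step 1: $r_{x_t}$ is hard to predict.* Flipping one sign changes the law of a round by Kullback–Leibler divergence
$$\frac{\delta}{2d|\mathcal X|}\ln\frac{1+\delta}{1-\delta}\le\frac{3\delta^2}{2d|\mathcal X|}\le\frac{3}{8T}.$$
By Pinsker's inequality, it changes the law of the history before round $t$ by at most $1/2$ in total variation. This history is independent of $x_t$. So any guess of $\xi_{x_t,i}$ made before seeing $y_t$ is wrong with probability at least $1/4$.

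Apply this to the sign of $p_t(i,+)-p_t(i,-)$, with ties broken arbitrarily. With probability at least $1/8$, more than $d/8$ of these guesses are wrong. Each wrong guess contributes at least $\delta/(2d)$ to $\|p_t-r_{x_t}\|_1$. Hence
$$\Pr\big[\|p_t-r_{x_t}\|_1>\delta/16\big]\ge1/8.\tag{3}$$

*Step 2: decision makers.* A *menu* is a finite set of utility vectors in $[-3,3]^K$, called actions. Let $u(p)$ be the action maximizing $\langle u,p\rangle$, with ties broken by a fixed order. Then $\ell(p,y)=(3-u(p)_y)/6$ belongs to $\mathcal L$. Its refinement score uses the best action in hindsight in each bin. Also, $y_t$ is independent of $p_t$ given $x_t$ and $\xi$. Consequently, for every forecaster $n$ and every map $\pi$ from its values to actions,
$$\mathbb E\sum_t\big\langle\pi(x_t(n))-u(p_t),\,r_{x_t}\big\rangle\le6\alpha.\tag{4}$$
This holds conditionally on $\xi$, so the menu and $\pi$ may depend on $\xi$.

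*Step 3: the learner stays near $P$.* By duality, $\operatorname{dist}_1(p,P)$ is the maximum of $\langle z,p\rangle-b$ over the polytope
$$\{(z,b):\ \|z\|_\infty\le1,\ \langle z,r_x\rangle\le b\le1\text{ for all }x\in\mathcal X\}.$$
Take the menu consisting of $0$ and the vectors $z-(b+\tau)\mathbf 1$ for all vertices $(z,b)$. Every nonzero action has expected utility at most $-\tau$ under every $r_x$. A nonzero action is chosen whenever $\operatorname{dist}_1(p_t,P)>\tau$. With $\pi\equiv0$, inequality (4) gives
$$\sum_t\Pr[\operatorname{dist}_1(p_t,P)>\tau]\le6\alpha/\tau.\tag{5}$$

*Step 4: the learner predicts the encoding.* For $n\in[D]$, take the menu consisting of $0$ and the actions $\pi(j)=h_{n,j}+\tau\mathbf 1$, $j\in[M]$. Under $r_x$, the action $\pi(x(n))$ earns $\tau$. Every other action earns at most $0$, since $\tau\le\gamma$. If $\langle h_{n,x_t(n)},p_t\rangle<-\tau$, then $\pi(x_t(n))$ is not chosen. So (4) gives
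$$\sum_t\Pr[\langle h_{n,x_t(n)},p_t\rangle<-\tau]\le6\alpha/\tau.\tag{6}$$

*Step 5: conclusion.* We have $13\tau/(\gamma\theta)=\delta/16$. On the event in (3), one of the two hypotheses of Lemma 4.6 must therefore fail. By (5), (6) and Markov's inequality,
$$\frac T8\le\frac{6\alpha}{\tau}+\frac{2}{\theta D}\cdot D\cdot\frac{6\alpha}{\tau}\le\frac{18\alpha}{\tau\theta}.$$
Thus $\alpha\ge\tau\theta T/144$, which proves the first claim.

For the second claim, let a two-valued forecaster $(n,j)$ report whether $x_t(n)=j$. Only Step 4 changes. Use the menu $\{0,h_{n,j}+\tau\mathbf 1\}$ and the map that takes the second action exactly when $x_t(n)=j$. This gives
$$\sum_t\Pr[x_t(n)=j,\ \langle h_{n,j},p_t\rangle<-\tau]\le6\alpha/\tau.$$
Summing over $j$ yields (6) with an extra factor $M$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.5 with $D=N$, $M=m$, $q=2$, $s=2N$ and $k=1$. Then $K_0\le2000N\log_2m\le K/2$ and $\gamma=\Omega(N^{-1/2})$. Now use Theorem 4.7 with $\mathcal X=[m]^N$, $\theta=1/N$ and $d=\lfloor K/4\rfloor$. ∎

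Theorem 3.1(b) follows by taking $\mathcal X$ to be an error-correcting code, so that $\theta$ is constant. Appendix B.2 chooses the parameters. Theorems 4.2 and 4.3 are proved in Appendices B.3 and B.4.

## 5 Adding Calibration

Chen et al. (2026) obtain calibration together with multi-calibeating for the Brier loss, with a horizon exponential in $K$, and ask about other losses. Merging gives such a guarantee for all of $\mathcal L$. Let $e_y$ be the $y$-th unit vector, and define the calibration error
$$\mathrm{Cal}=\sum_p\Big\|\sum_{t:p_t=p}(e_{y_t}-p)\Big\|_1.$$

**Theorem 5.1.** *Suppose that some algorithm has $\mathbb E\,\mathrm{Cal}\le\varepsilon H$ on every outcome sequence of length $H$. Let $Q$ be as in Theorem 3.2. For every $T\ge QH/\varepsilon$, there is a learner with*
$$\mathbb E\,\mathrm{Cal}\le3\varepsilon T\qquad\text{and}\qquad\mathbb E\sup_{\ell\in\mathcal L,\,n\in[N]}\big(L^\ell-R^\ell_n\big)\le5\varepsilon T.$$

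*Proof.* Run Algorithm 1. Cut each bin of $\hat x$ into successive runs of $H$ rounds, and use a fresh copy of the calibration algorithm on each run. Let $S$ be the sum of the runs' calibration errors. Incomplete runs contain at most $QH\le\varepsilon T$ rounds, each contributing at most $2$. Hence $\mathbb ES\le3\varepsilon T$. The triangle inequality gives $\mathrm{Cal}\le S$.

Let $I$ be the set of rounds in one run with prediction $p$. For every $p'$, properness gives
$$\sum_{t\in I}\big[\ell(p,y_t)-\ell(p',y_t)\big]\le\Big\langle\ell(p,\cdot)-\ell(p',\cdot),\sum_{t\in I}(e_{y_t}-p)\Big\rangle\le\Big\|\sum_{t\in I}(e_{y_t}-p)\Big\|_1.$$
The sets $I$ refine the bins of $\hat x$, so $L^\ell\le R^\ell(\hat x)+S$ for all $\ell\in\mathcal L$. Theorem 3.2 completes the proof. ∎

One can take $H=K^{O(1/\varepsilon)}$ (Fishelson and Mohri, 2026, improving on Peng, 2025; see also Tang, 2026). In the regime of Corollary 3.4, the optimal number of rounds therefore remains $K^{\Theta(\varepsilon^{-2}\log m)}$ if we also require calibration, and if the loss is chosen after the predictions have been seen.

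## 6 Conclusion

When the loss is known, the costs of recalibrating forecasters and of choosing among them add. When it is unknown, the learner has to build a single signal that is as informative as each forecaster, and learn the outcome distribution for every value of that signal. Theorem 3.1 determines the resulting cost up to a polynomial.

We have not determined the constants in the exponent. In particular, the exact exponent of $T$ for fixed $K$ and many two-valued forecasters is left open. It would also be interesting to settle $K=3$: the known-loss rate is attainable up to logarithms with two outcomes, and Theorem 4.3 rules it out with four.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.3

Write $\Phi(x)=\sum_n\omega_n\phi_n(x(n))$, where $\omega$ is the marginal of $w$ on $[N]$ and $\phi_n(j)\in[0,1]^K$. Let $\mathcal P$ be the list. It consists of designated profiles whose images are more than $\varepsilon$ apart in $\ell_\infty$. Clearly $|\mathcal P|\le m^N$. We compare $|\mathcal P|$ with each of the other two terms in $W$.

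**Counting vertices.** Consider the hyperplanes through the origin orthogonal to the nonzero differences $\phi_n(j)-\phi_n(j')$. There are at most $Nm^2$ of them, so they cut $\mathbb R^K$ into at most $\sum_{i\le K}\binom{Nm^2}{i}\le\binom{K+Nm^2}{K}$ open cells. All directions in one cell have the same unique maximizer in $\operatorname{conv}\Phi([m]^N)$, and every vertex arises this way. So $|\mathcal P|\le\binom{K+Nm^2}{K}$.

If $N\ge K$, then $1+Nm^2/i\le(1+Nm/i)^2$ for all $i\le K$. If $N<K$, then $m^N\le\prod_{i\le N}(1+Nm/i)$. In both cases, (2) gives $|\mathcal P|\le\binom{K+Nm}{K}^2$.

**Sampling forecasters.** Let $\beta=\binom{K+v}{K}$. Draw $n_1,\dots,n_D$ independently from $\omega$, and put
$$Z(x)=\Phi(x)-\frac1D\sum_{i=1}^D\phi_{n_i}(x(n_i)).$$
Let $\zeta(x)\in\mathbb Z^K$ be $Z(x)/\varepsilon$ with each coordinate rounded to a nearest integer. Two profiles that agree on the sampled coordinates and have the same $\zeta$ have images within $\varepsilon$. Thus
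$$x\mapsto\big(x(n_1),\dots,x(n_D),\zeta(x)\big)$$
is injective on $\mathcal P$.

Fix $x$. For each coordinate $y$, we have $|\zeta_y|\le(2|Z_y|/\varepsilon)\mathbf 1\{|Z_y|\ge\varepsilon/2\}$ and $\mathbb EZ_y^2\le1/(4D)$. Hoeffding's inequality gives $\Pr[|Z_y|\ge\varepsilon/2]\le2e^{-D\varepsilon^2/2}$. By Cauchy–Schwarz,
$$\mathbb E\|\zeta(x)\|_1\le\frac{K}{\varepsilon\sqrt D}\min\{1,\sqrt2\,e^{-D\varepsilon^2/4}\}.\tag{7}$$

- If $v\le K$, take $D=\lceil4\varepsilon^{-2}\ln(eK/v)\rceil$. Then (7) is at most $v/2$, and $m^D\le(eK/v)^{5v}\le(1+K/v)^{10v}\le\beta^{10}$.
- If $v>K$, take $D=\lceil4K/\ln m\rceil$. Then (7) is at most $\sqrt{Kv}/2\le v/2$, and $m^D\le me^{4K}\le m\beta^6$ because $\beta\ge2^K$.

By Markov's inequality and averaging, some sample has $\|\zeta(x)\|_1\le v$ for at least half of $\mathcal P$. There are at most $\beta^2$ such integer vectors, since the positive and negative parts each have at most $\beta$ possibilities. Hence $|\mathcal P|\le2m^D\beta^2\le2m\beta^{12}$. ∎

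### A.2 Proofs of Corollaries 3.4 and 3.5

For $\varepsilon\le\varepsilon_0$ we have $v\le2\varepsilon^{-2}\ln m$.

In Corollary 3.4, the assumptions give $Nm\ge v$ and $m^N\ge K^{v/2}$. By (2), $K^{v/2}\le W\le(K+1)^v$. Also $U=K^{O(v)}$. Theorem 3.1 gives the claim.

For Corollary 3.5, put $\nu=\ln K\ln m/\ln T$. Fix a large absolute constant $\lambda$, and then take $C'$ large.

*Upper bound.* Let $\varepsilon=\lambda\sqrt\nu$. If $\varepsilon>\varepsilon_0$, the bound $\alpha^*(T)\le T$ suffices. Otherwise $\ln W\le v\ln(K+1)\le4\lambda^{-2}\ln T$, and both $\ln K$ and $\ln m$ are at most $2\lambda^{-2}\ln T$. So
$$\ln(UW)\le8\lambda^{-2}\ln T+O(\ln\ln T),$$
and Theorem 3.1(a) applies.

*Lower bound.* Let $\varepsilon=\min\{\varepsilon_0,\sqrt\nu/\lambda\}$ and $w=\lceil\lambda^2\ln T/\ln K\rceil$. For large $C'$, we have $w\le\min\{v,Nm,\sqrt K\}$. Both binomials in (1) are then at least $K^{w/2}\ge T^{\lambda^2/2}$, and $m^N\ge T^{\lambda^2/2}$ as well. So Theorem 3.1(b) applies. ∎

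## B Omitted Proofs in Section 4

We use the Gilbert–Varshamov bound in the following form. For $q\ge2$ and $J\ge1$, there are at least $q^{J/4}$ words in $[q]^J$ with pairwise Hamming distance at least $J/8$. Indeed, a ball of radius $J/8$ has at most $2^{0.55J}q^{J/8}\le q^{3J/4}$ words, so the words can be picked greedily.

### B.1 Proof of Lemma 4.5

**Sign vectors whose hull contains a cube.** Let $b_1,\dots,b_{100s}$ be independent and uniform in $\{\pm1\}^s$. Khintchine's inequality gives $\mathbb E|\langle w,b_1\rangle|\ge1/\sqrt2$ for unit vectors $w$. With independent uniform signs $\sigma_i$, symmetrization and contraction give
$$\mathbb E\sup_{\|w\|_2=1}\Big(\mathbb E|\langle w,b_1\rangle|-\frac1{100s}\sum_i|\langle w,b_i\rangle|\Big)\le2\,\mathbb E\Big\|\frac1{100s}\sum_i\sigma_ib_i\Big\|_2\le\frac15.$$
We can therefore fix the $b_i$ so that the average of $|\langle w,b_i\rangle|$ is at least $\|w\|_2/2$ for all $w$.

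Let $\mathcal Z$ be the list of the $100s2^k$ vectors $(\pm b_i,\dots,\pm b_i)\in\{\pm1\}^{sk}$, with all choices of $i$ and of the $k$ signs. Put $\kappa=1/(2\sqrt s)$. For $w=(w_1,\dots,w_k)\in(\mathbb R^s)^k$,
$$\max_{z\in\mathcal Z}\langle w,z\rangle=\max_i\sum_{g=1}^k|\langle w_g,b_i\rangle|\ge\frac12\sum_{g=1}^k\|w_g\|_2\ge\kappa\|w\|_1.$$
Hence $\operatorname{conv}\mathcal Z$ contains $[-\kappa,\kappa]^{sk}$.

**The encoding.** Since $q^{J/4}\ge M$, we can choose words $c(j)\in\{1/q,2/q,\dots,1\}^J$, $j\in[M]$, with pairwise Hamming distance at least $J/8$. The outcomes are the pairs $(i,z)\in[J]\times\mathcal Z$.

Under $\mu_x$, the index $i$ is uniform. Given $i$, the vector $z$ has a distribution on $\mathcal Z$ such that, for all $n\in[D]$,
$$\mathbb E[z_{2n-1}\mid i]=\kappa\,c_i(x(n)),\qquad\mathbb E[z_{2n}\mid i]=\kappa\,c_i(x(n))^2.$$
Such a distribution exists because the hull contains the cube. Define
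$$f_{n,j}(i,z)=-\tfrac14\big(z_{2n}-2c_i(j)z_{2n-1}+\kappa\,c_i(j)^2\big)\in[-1,1].$$
Then
$$\langle f_{n,j},\mu_x\rangle=-\frac{\kappa}{4J}\,\|c(x(n))-c(j)\|_2^2.$$
This is zero if $x(n)=j$, and at most $-\kappa/(32q^2)=-\gamma$ otherwise. ∎

### B.2 Proof of Theorem 3.1(b)

Put $c_1=(10^{-5}2^{-13})^2$ and $\varepsilon_0=\sqrt{c_1}/4$. Call $T$ *hard* if $\alpha^*(T)>\varepsilon T$.

**The factor $U$.** Let the outcomes be fair coins $\sigma_t$, and use the zero-one loss of guessing the outcome with the larger predicted probability. The learner's expected loss is $T/2$. We consider four instances.

- If $T\le m$, a forecaster that never repeats a value has refinement score $0$.
- If $T\le\log_2N$, let the forecasters enumerate all binary sequences. One of them has refinement score $0$.
- If $T\le K/2$, use the outcomes $(t,\sigma_t)$ instead. On outcome $(i,\sigma)$, charge the zero-one loss of guessing $\sigma$ by maximizing $p(i,\cdot)$. This loss is proper, and a constant forecaster has refinement score $0$.
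- If $T\le1/\varepsilon$, a constant forecaster has expected refinement score at most $T/2-\sqrt{T/8}$ by Khintchine's inequality, and $\sqrt{T/8}>\varepsilon T$.

So every $T\le\max\{m,\log_2N,K/2,1/\varepsilon\}$ is hard. This maximum is at least $U^{1/6}$.

**The factor $W$.** Let $\Lambda=\ln W$. We choose absolute constants in the following order: $A_1$ large, $\eta$ small, and $A$ large. If $\Lambda<A\ln U$, the previous paragraph proves the theorem. Assume therefore that $\Lambda\ge A\ln U$. It suffices to show that all $T$ up to $e^{\Omega(\Lambda)}$ are hard.

The assumption gives $\Lambda\ge A\ln m$. It also gives $K\ge A/2$, because $\Lambda\le K\ln(1+v)\le2K\ln U$.

Combine Lemma 4.5 with Theorem 4.7, taking $d=1$ and a code $\mathcal X$ with $\theta=1/8$ and $|\mathcal X|\ge M^{D/4}$. We find that all $T\le M^{D/4}$ are hard, provided that $sk\ge2D$, that
$$200sJ2^k\le K,\tag{8}$$
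and that one of the following holds:

- (i) $D\le N$, $M\le m$ and $\varepsilon^2sq^4\le c_1$;
- (ii) $DM\le N$ and $\varepsilon^2sq^4M^2\le c_1$.

It remains to meet these conditions with $D\ln M=\Omega(\Lambda)$.

*Case 1: $\Lambda\le A_1K$.* Take $q=2$ and $M=m$, so that $J\le8\ln m$. Take $D=\lfloor\eta\Lambda/\ln m\rfloor$. Since $A\ln m\le\Lambda\le N\ln m$, we have $1\le D\le N$ and $D\ln m\ge\eta\Lambda/2$.

Let $s_0=\lfloor c_1/(16\varepsilon^2)\rfloor\ge1$. It satisfies
$$c_1v/64\le s_0\ln m\le c_1v/16.$$
Take $s=\min\{2D,s_0\}$ and $k=\lceil2D/s\rceil$. Then (i) holds, and we check (8).

If $s=2D$, the left side of (8) is $800DJ\le6400\eta A_1K\le K$.

Otherwise $s=s_0<2D$. Then $c_1v/64\le2\eta A_1K$, so $v\le K$ for small $\eta$. By (2), $\Lambda\le v\ln(2eK/v)$. Hence
$$\frac{2D}{s}\le\frac{128\eta}{c_1}\cdot\frac{\Lambda}{v}\le\log_2\frac{2eK}{v},$$
and $2^k\le4eK/v$. The left side of (8) is at most $200\cdot(c_1v/2)\cdot4eK/v\le K$.

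*Case 2: $\Lambda>A_1K$.* Put $\rho=e^{\Lambda/K}$ and $q=\lfloor\rho^{1/8}\rfloor$. For large $A_1$, we have $q\ge1/c_1$ and $\Lambda/16\le K\ln q\le\Lambda/8$. By (2),
$$\min\{Nm,v\}\ge K(\rho/e-1)\ge Kq^8/4.\tag{9}$$
Take $M=\max\{m,q\}$, so that $4\ln M/\ln q\le J\le5\ln M/\ln q$. Take $D=\lfloor K/(800J)\rfloor$, $s=2D$ and $k=1$. Then (8) holds.

The ratio $K\ln q/\ln M$ is at least $\min\{K,\Lambda/(16\ln m)\}\ge A/16$. For large $A$, it follows that $D\ge1$ and
$$\frac{K\ln q}{8000}\le D\ln M\le\frac{K\ln q}{3200}.$$
In particular $D\ln M=\Omega(\Lambda)$. By (9),
$$\varepsilon^2s\le\frac{2\ln m}{v}\cdot2D\le\frac{16D\ln M}{Kq^8}\le q^{-7}.$$
If $m\ge q$, then $M=m$ and $D\le\Lambda/\ln m\le N$, so (i) holds. If $m<q$, then $M=q$, and (9) gives $N\ge Kq^7/4\ge DM$. Also $\varepsilon^2sq^6\le1/q\le c_1$, so (ii) holds. ∎

### B.3 Proof of Theorem 4.2

**Upper bound.** Predict the running average in each joint bin. The $i$-th observation in a bin moves this average by at most $\sqrt2/i$. By the be-the-leader lemma, a bin with $n$ rounds has regret at most $\sum_{i\le n}\sqrt2/i\le3\ln(1+n)$. Jensen's inequality over the $m^N$ bins gives the claim.

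**Lower bound.** Use the encoding from the proof of Theorem 4.1, with $x_t$ i.i.d. uniform in $\mathcal X=[m]^N$. Add two outcomes, and put $r_x=\frac12(\mu_x,b_x,1-b_x)$, where the $b_x$ are independent and uniform in $[0,1]$. Let $\Pi_n$ be the orthogonal projection onto the span of $h_{n,1},\dots,h_{n,m}$, and define
$$G_0(p)=\tfrac12\operatorname{dist}_2(p,P)^2,\qquad G_n(p)=\tfrac12\|\Pi_np\|_2^2\quad(n\in[N]).$$
Each of these functions $G$ is convex with a $1$-Lipschitz gradient. On $\Delta_K$, it satisfies $0\le G\le1$ and $\|\nabla G\|_2\le\sqrt2$. Hence
$$\ell_G(p,y)=\tfrac12-\tfrac16\big(G(p)+\langle\nabla G(p),e_y-p\rangle\big)$$
is a $1$-Lipschitz loss in $\mathcal L$. Under $r$, its excess expected loss is one sixth of the Bregman divergence $D_G(r,p)=G(r)-G(p)-\langle\nabla G(p),r-p\rangle$.

For $G_0$, any constant prediction in $P$ has zero excess loss under every $r_x$. If $\bar p$ is the Euclidean projection of $p$ onto $P$, then
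$$D_{G_0}(r_x,p)=\langle p-\bar p,p-r_x\rangle-\tfrac12\|p-\bar p\|_2^2\ge\tfrac12\|p-\bar p\|_2^2\ge\frac{\operatorname{dist}_1(p,P)^2}{8(K_0+2)}.$$
The last step uses $\|p-\bar p\|_1=2\sum_y(\bar p_y-p_y)_+$, a sum with at most $K_0+2$ nonzero terms.

For $G_n$, the vector $\Pi_nr_x$ depends only on $x(n)$. So some remapping of forecaster $n$ has zero excess loss under every $r_x$. Moreover,
$$D_{G_n}(r_x,p)=\tfrac12\|\Pi_n(p-r_x)\|_2^2\ge\frac{\langle h_{n,x(n)},p\rangle^2}{8K_0}.$$

Let $\tau_t$ be the maximum of $\operatorname{dist}_1(p_t,P)$ and the numbers $|\langle h_{n,x_t(n)},p_t\rangle|$, $n\in[N]$. For a learner with rate $\alpha$, adding its guarantees for these $N+1$ losses gives $\sum_t\mathbb E\tau_t^2=O(NK_0\alpha)$. Lemma 4.6 with $\theta=1/N$ then gives
$$\sum_t\mathbb E\|p_t-r_{x_t}\|_1^2=O(N^3\cdot NK_0\,\alpha)=O(\alpha N^5\ln m).$$

On the other hand, estimating a uniform bias from $n$ coin flips has mean squared error at least $1/(6(n+2))$. The number of flips with bias $b_{x_t}$ seen before round $t$ is independent of the biases and has mean at most $(t-1)/m^N$. By Jensen's inequality,
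$$\sum_t\mathbb E\|p_t-r_{x_t}\|_1^2\ge\sum_{t=1}^T\frac{1}{24\,(2+(t-1)/m^N)}\ge\frac{m^N}{48}\ln\Big(1+\frac{T}{m^N}\Big).$$
Comparing the two bounds proves the theorem. ∎

### B.4 Proof of Theorem 4.3

The upper bound is joint binning. For the lower bound, identify the four outcomes with the vectors in $\{\pm1\}^3$ whose coordinates have product $1$. Every $z$ with $\|z\|_1\le3/5$ is the mean of the distribution $y\mapsto(1+\langle y,z\rangle)/4$, whose probabilities are at least $1/10$. We write utility vectors as affine functions of the mean $z$.

Put $a_j=j/(4m)$ and $\delta=m/(32\sqrt T)$, so that $2\delta\le(4m)^{-2}$. Draw independent uniform signs $\xi_{jk}$. Profiles are i.i.d. uniform in $[m]^2$, and the outcome distribution at $(j,k)$ has mean
$$(a_j,\ a_k,\ a_j^2-a_k^2+\delta\xi_{jk}).$$
Flipping $\xi_{jk}$ changes each of the four probabilities by $\delta/2$. Bounding Kullback–Leibler divergence by chi-squared divergence, it changes the law of the history by at most $10\delta^2T/m^2<1/100$. As in Step 1 of Theorem 4.7, every guess of $\xi_{x_t}$ is wrong with probability at least $1/4$.

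Define
$$\lambda_j(u)=2a_ju-a_j^2,\qquad\psi_{jk}(z)=z_3-\lambda_j(z_1)+\lambda_k(z_2)-\delta\xi_{jk}.$$
Consider two menus, with $j$ and $k$ ranging over $[m]$:

- the actions $2\lambda_j(z_1)$ and $2\lambda_j(z_1)+\psi_{jk}(z)-\delta/2$;
- the actions $2\lambda_k(z_2)$ and $2\lambda_k(z_2)-\psi_{jk}(z)-\delta/2$.

All utilities lie in $[-3,3]$. At the profile $(j^*,k^*)$, the two kinds of actions in the first menu earn $2a_{j^*}^2-2(a_j-a_{j^*})^2$ and
$$2a_{j^*}^2-(a_j-a_{j^*})^2-(a_k-a_{k^*})^2+\delta(\xi_{j^*k^*}-\xi_{jk})-\delta/2.$$
So the action $2\lambda_{j^*}(z_1)$, which depends only on the first forecaster, beats every other action by at least $\delta/2$. Symmetrically, $2\lambda_{k^*}(z_2)$ beats every other action of the second menu by at least $\delta/2$.

By (4), the expected number of rounds in which $p_t$ induces a suboptimal action in either menu is at most $24\alpha/\delta$. In every other round, the mean $z$ of $p_t$ satisfies $|\psi_{j^*k^*}(z)|\le\delta/2$. The sign of $z_3-\lambda_{j^*}(z_1)+\lambda_{k^*}(z_2)$ then equals $\xi_{j^*k^*}$. Therefore $T/4\le24\alpha/\delta$, that is, $\alpha\ge m\sqrt T/3072$. ∎

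## References

- J. Abernethy, P. Bartlett and E. Hazan (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.
- A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*.
- N. Bertschinger and J. Rauh (2014). The Blackwell relation defines no lattice. *ISIT*.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- B. Carl (1985). Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Y. Chen, Z. Huang, M. I. Jordan and H. Luo (2026). Calibeating made simple. arXiv:2603.22167.
- M. Fichtl, C. Guzmán and N. A. Mehta (2026). Calibeating for general proper losses: a Bregman divergence approach. arXiv:2605.17269.
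- M. Fishelson and M. Mohri (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
- D. P. Foster and S. Hart (2023). "Calibeating": beating forecasters at their own game. *Theoretical Economics*.
- D. P. Foster and S. Hart (2026). Proper calibeating. arXiv:2605.26703.
- A. Giannopoulos and M. Hartzoulaki (2002). Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*.
- P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder (2022). Omnipredictors. *ITCS*.
- P. Gritzmann and B. Sturmfels (1993). Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*.
- L. Hu, K. Tian and C. Yang (2026a). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- L. Hu, K. Tian and C. Yang (2026b). Optimal recalibration of an online predictor. arXiv:2607.19689.
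- L. Hu and S. Vadhan (2025). Generalized and unified equivalences between hardness and pseudoentropy. *TCC*.
- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng (2023). U-calibration: forecasting for an unknown agent. *COLT*.
- D. Lee, G. Noarov, M. Pai and A. Roth (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.
- J. Liu, H. Luo and L. J. Ratliff (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.
- H. Luo, S. Senapati and V. Sharan (2024). Optimal multiclass U-calibration error and beyond. *NeurIPS*.
- P. Okoroafor, R. Kleinberg and M. P. Kim (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- B. Peng (2025). High dimensional online calibration in polynomial time. Preprint.
- J. Tang (2026). Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
- [SC26] The sample complexity of multi-class omniprediction (2026). arXiv:2612.32399.
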